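# Dependence of the private dense coding capacity on the encoding group

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private dense coding, Alice encodes a message by applying elements of a group to her part of a preshared state, and the message must stay secret even if Eve captures the transmitted system. Without secrecy, all irreducible groups have the same capacity. We determine how far this fails with secrecy, for finite-dimensional states and noiseless transmission. Let Alice's system be enlarged by $m$ thermal qubits uncorrelated with Bob and Eve. For every preshared state, the capacities of the unitary conjugates of the Weyl-Heisenberg group then form an interval. As $m\to\infty$, its lower end tends to $\max\{H(A|E)-H(A|B),0\}$, the achievable rate of Wu, Long, and Hayashi, and its upper end tends to the quantum one-time pad rate of Brandão and Oppenheim. A Haar-random conjugate approaches the lower end with high probability. The same holds per copy, without ancillas, when the group acts on long blocks of the state. We also exhibit two conjugate Pauli groups whose capacities on the same perfect Bell pairs are exactly zero and $\log\dim\mathcal H_A$, which is the largest possible gap.

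## I. Introduction

Dense coding [1] can conceal a message as well as carry it, because one half of a Bell pair reveals nothing about the unitary applied to it. This is the basis of two-step quantum secure direct communication [2]. Wu, Long, and Hayashi [3] extended the idea to an arbitrary preshared state $\tau_{ABE}$, with Alice restricted to the unitaries of a group. For an irreducible group and noiseless transmission, they achieved the rate

$$R_*=H(A|E)_\tau-H(A|B)_\tau .$$

They proved that it is optimal when $\tau_{ABE}$ is pure and $\tau_{AB}$ is maximally correlated, and left the general capacity open.

This rate does not refer to the group. Ordinary dense coding behaves in the same way: its capacity depends on the group only through the group average, so all irreducible groups are equally good [4,5]. It is natural to ask whether they are also equally good for secrecy. If they are not, which private capacities can a given state have?

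The existing studies leave this question open. Reference [5] uses the lower bound of [3]. References [6,7] show that correlated preprocessing can raise the rate of a fixed symmetric classical-quantum wire-tap channel, so a converse must handle inputs correlated over many uses. Brandão and Oppenheim [8] removed all restrictions on Alice's operation and on the size of the transmitted system. For pure $\tau_{ABE}$, they found the optimal rate $C_{\rm otp}$, which is twice the assisted distillable entanglement of [9]. None of these works compares the private capacities of different irreducible groups.

We show that $R_*^+:=\max\{R_*,0\}$ and $C_{\rm otp}$ are the two ends of the answer. When the group also acts on many uncorrelated thermal qubits, the conjugates of the Weyl-Heisenberg group realize every capacity strictly between them, and almost all conjugates are close to $R_*^+$ (Theorem 1). Without ancillas, random conjugates on long blocks have capacity close to $R_*^+$ per copy (Theorem 2). In these two limits, the rate of [3] therefore has a matching converse for every state. The dependence on the group is already as large as possible when Alice holds two qubits (Theorem 3).

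The main tool is an all-or-nothing property of random codes with thermal ancillas (Theorem 4). With high probability, one such code turns every Weyl-Heisenberg noise into an approximate erasure channel, even when the receiver has arbitrary quantum side information about the error. Earlier work on Haar-random codes treats error sets below the Hamming bound [10] or the transition for a given noise model [11]. We need uniformity over all noises, because Alice chooses her randomization after seeing the group.

The proofs use several known ideas: decoupling [12], the Fourier analysis of small-bias encryption [13], the comparison of two eigenbases from hypothesis testing [14], and the operator monotonicity argument for leakage [15]. The exact examples use the invariance of entropy under complex conjugation, as in conjugate degradability [16] and the superactivation of private capacity [17].

Section II describes the model and states the general results. Section III gives exactly solvable examples. Section IV presents the properties of a random orientation, and Section V derives the capacity results from them. Section VI discusses what remains open. The appendices prove the statements of Section IV.

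## II. Private dense coding model

### A. General model description

All systems are finite-dimensional, logarithms have base two, $h$ is the binary entropy, and $d=\dim\mathcal H_A\ge2$. The three parties share many copies of a state $\tau=\tau_{ABE}$, which may be mixed. Let $U=\{U_g\}_{g\in G}$ be a projective unitary representation of a finite group on Alice's system.

For each copy, Alice selects $X=g$, applies $U_g$, and sends her system through a noiseless channel. If Bob receives it, he holds $Y_B=AB$ in the state $U_g\tau_{AB}U_g^\dagger$. If Eve intercepts it, she holds $Y_E=AE$ in the state $U_g\tau_{AE}U_g^\dagger$.

The private capacity $C(\tau,U)$ is the supremum of the rates at which the completeness, secrecy, and reliability parameters of [3] tend to zero. By [3, Theorem 4] and the wire-tap coding theorem [18],

$$C(\tau,U)=\lim_{n\to\infty}\frac1n\max_{P_{MX^n}}\big[I(M;Y_B^n)-I(M;Y_E^n)\big].\tag{1}$$

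We define

$$C_{\rm otp}:=\sup_{\mathcal N:A\to QS}\big[I(Q;B|S)-I(Q;E|S)\big]_{\mathcal N(\tau)},\tag{2}$$

where $\mathcal N$ ranges over quantum channels. Every irreducible $U$ satisfies

$$R_*^+\le C(\tau,U)\le C_{\rm otp}.\tag{3}$$

The first inequality is from [3] and corresponds to uniform $M=X$. The second is the converse of [8]; Lemma 3 below includes a proof that covers mixed states. Note that $R_*=I(A;B)-I(A;E)$.

### B. Weyl-Heisenberg representation with general orientation

Let $\Gamma$ be an abelian group of order $N$ with character group $\hat\Gamma$, and write $G=\Gamma\times\hat\Gamma$ additively. The Weyl-Heisenberg operators on $\mathbb C^N$ are $W_{(x,\zeta)}|j\rangle=\zeta(j)|j+x\rangle$. A unitary $V$, which we call an *orientation*, defines the irreducible representation $U^V$ by

$$U_g=V^\dagger W_gV .$$

Both receivers can apply $V$. Hence, using $U^V$ is equivalent to applying the fixed gate $V$ before the standard encoding. For every $V$,

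$$U_0=I,\qquad \operatorname{Tr}U_g^\dagger U_{g'}=N\delta_{g,g'},\qquad U_gU_uU_g^\dagger=\chi_u(g)U_u,\tag{4}$$

where $\chi_u$ runs once through the characters of $G$ as $u$ runs through $G$.

### C. Asymptotic analysis with ancillary qubits

Fix $\omega=\operatorname{diag}(1-\theta,\theta)$ with $0<\theta<1/2$. For each copy of $\tau$, Alice holds an additional register $F$ in the state $\omega^{\otimes m}$, uncorrelated with everything else. The group acts on $AF$, and both parts are transmitted. This enlargement changes neither $R_*$ nor $C_{\rm otp}$. We take $\Gamma=\mathbb Z_d\times\mathbb Z_2^m$, so that $N=2^md$, and put

$$C_m(V):=C(\tau\otimes\omega^{\otimes m},U^V).$$

**Theorem 1.** *The following statements hold for every state $\tau_{ABE}$.*

*(i) The values of $C_m$ form a closed interval contained in $[R_*^+,C_{\rm otp}]$.*

*(ii) For $m\ge2$, a Haar-random $V$ satisfies*

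$$C_m(V)\le R_*^++c\,m^{-1/4}(\log m)^{3/2}$$

*with probability at least $1-10/N$. The constant $c$ depends only on $\theta$ and the dimensions of $A,B,E$.*

*(iii) $\max_VC_m(V)\to C_{\rm otp}$ as $m\to\infty$.*

Thus the interval in (i) converges to $[R_*^+,C_{\rm otp}]$. By (3), no other irreducible group gives a value outside this limit.

### D. Asymptotic analysis without ancillary qubits

In Theorem 1, Eve does not hold the purification of $F$. The next result needs no ancilla, so it also covers the case where she holds the whole environment.

**Theorem 2.** *Let $\tau_{ABE}$ be any state, let $\Gamma=\mathbb Z_d^m$, and let $V$ be Haar-random on $\mathcal H_A^{\otimes m}$. Then $\frac1mC(\tau^{\otimes m},U^V)\to R_*^+$ in probability as $m\to\infty$.*

In both theorems, the limit $n\to\infty$ in (1) is taken first, and the code may depend on $V$. They immediately give the following optimality property of the rate of [3].

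**Corollary 1.** *Let $L$ be a function of the preshared state such that $L(\tau)\le C(\tau,U)$ for all $\tau$ and all irreducible $U$. If $L(\tau\otimes\omega^{\otimes m})\ge L(\tau)$ for all $m$, or if $L(\tau^{\otimes m})\ge mL(\tau)$ for all $m$, then $L(\tau)\le R_*^+$.*

## III. Exactly solvable examples

### A. Largest gap between two groups

Let $A=A_1A_2$, where each part has $k$ qubits, and let $\mathsf S$ swap the two parts. We write $\Phi$ for the standard maximally entangled state.

**Theorem 3.** *For any state, the private capacities of two irreducible representations on $\mathcal H_A$ differ by at most $\log d$. This bound is attained for $d=4^k$. With $\tau=\Phi_{A_1B}\otimes\Phi_{A_2E}$ and $\Gamma=\mathbb Z_2^{2k}$,*

$$C(\tau,U^I)=2k,\qquad C(\tau,U^V)=0\quad\text{for }V=(I+i\mathsf S)/\sqrt2 .$$

*Proof.* In (2), we have $I(Q;B|S)\le I(QS;B)\le I(A;B)$, so $C_{\rm otp}\le I(A;B)$. By (3), the gap is at most

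$$I(A;B)-R_*^+=\min\{I(A;B),I(A;E)\}\le H(A)\le\log d,$$

where we used $H(A|B)+H(A|E)\ge0$.

For $V=I$, ordinary dense coding on $A_1$ sends $2k=I(A;B)$ bits and leaves Eve's state unchanged.

For the other orientation, identify $E$ with $B$. The matrices $\tau_{AB}$ and $W_g$ are real, $\tau_{AE}=\mathsf S\tau_{AB}\mathsf S$, and $\overline V=-iV\mathsf S$. Therefore,

$$\overline{W_gV\tau_{AB}V^\dagger W_g^\dagger}=W_gV\tau_{AE}V^\dagger W_g^\dagger .$$

Complex conjugation commutes with tensor products and mixtures, and it preserves spectra. Hence, the two terms in (1) are equal for every input. ∎

In this example, Alice and Bob share $k$ perfect Bell pairs, and a single gate on Alice's side removes all secrecy. For any code, Eve reproduces Bob's decoding statistics by using the complex conjugate of his measurement.

### B. Necessity of the ancillas and of the limit

Without ancillas, even the best group can fall short of $C_{\rm otp}$.

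**Proposition 1.** *There is a pure state with $d=2$ such that $C_{\rm otp}>0.044$ and $C(\tau,U)=0$ for every representation $U$ on $\mathcal H_A$.*

*Proof.* Let $B$ and $E$ be qutrits, let $|\varphi\rangle=\frac{\sqrt3}{2}|00\rangle+\frac12|11\rangle$, and let $\mathsf J=|1\rangle\langle0|-|0\rangle\langle1|$ act on $A$. Take the state

$$\big(|\varphi\rangle_{AB}|2\rangle_E+\mathsf J|\varphi\rangle_{AE}|2\rangle_B\big)/\sqrt2 .$$

Its marginals are real, and $\tau_{AE}=\mathsf J\tau_{AB}\mathsf J^\dagger$. Every qubit unitary satisfies $\mathsf J\overline{U_g}=(\det U_g)^{-1}U_g\mathsf J$. Thus

$$U_g\tau_{AE}U_g^\dagger=\mathsf J\,\overline{U_g\tau_{AB}U_g^\dagger}\,\mathsf J^\dagger,$$

and (1) vanishes as before.

In (2), let $S$ be trivial. Alice measures $A$ in the computational basis and multiplies the outcome by a fair bit to obtain $Q$. Both receivers can distinguish the two branches of the state, so the information carried by the branch cancels. What remains is

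$$\tfrac12\big[h(\tfrac18)-\tfrac14\big]-\tfrac12\big[h(\tfrac38)-\tfrac34\big]>0.044 .\qquad∎$$

**Remark 1.** The lower end in Theorem 1 need not be attained at finite $m$. Let $A$ be a uniform bit, let $B$ be its copy with error probability $1/8$, and let $E$ be its copy with erasure probability $1/2$. Then $R_*<0$. For any irreducible group on $AF$, take $M$ uniform on $G$. Set $X=M$ with probability $\epsilon$, and otherwise draw $X$ uniformly. If $\rho$ is a receiver's unencoded state and $\bar\rho$ is its group average, that receiver obtains

$$\frac{\epsilon^2}{2\ln2}\big(\operatorname{Tr}\rho^2\bar\rho^{-1}-1\big)+O(\epsilon^3)$$

bits about $M$. The trace equals $(2\operatorname{Tr}\omega^2)^m$ times $25/16$ for Bob and times $3/2$ for Eve. Hence, the capacity is positive.

## IV. Randomly oriented Weyl-Heisenberg representation

The randomness of $V$ enters only through the following lemma, which Appendix A proves. We put $\kappa:=960\ln N$.

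**Lemma 1.** *Given matrices $O_j$, let $\mathcal F(U)=\sum_j|\operatorname{Tr}UO_j|^2$ and*

$$\bar{\mathcal F}:=N^{-2}\sum_g\mathcal F(W_g)=N^{-1}\sum_j\|O_j\|_2^2 .$$

*With probability at least $1-5N^{-3}$, a Haar-random $V$ satisfies $\mathcal F(U_u)\le\kappa\bar{\mathcal F}$ for all $u\neq0$.*

By *side information* we mean a family $\alpha=\{\alpha_g\}_{g\in G}$ of positive semidefinite operators on a system $Z$ with $\sum_g\operatorname{Tr}\alpha_g=1$. It describes the state $\sum_g|g\rangle\langle g|\otimes\alpha_g$ of $XZ$. The dimension of $Z$ is finite but arbitrary. We put $\sigma=\sum_g\alpha_g$ and restrict $Z$ to the support of $\sigma$.

### A. Reduction to an erasure channel

In the setting of Section II C, side information defines a channel from $A$ to $AFZ$:

$$\mathcal T_\alpha(\rho):=\sum_gU_g(\rho\otimes\omega^{\otimes m})U_g^\dagger\otimes\alpha_g .$$

Let $\mathcal L_p(\rho)=p\rho\oplus(1-p)\operatorname{Tr}\rho$ be the erasure channel that transmits with probability $p$. Appendix B proves the following theorem.

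**Theorem 4.** *Let $m\ge2$ and $\eta=m^{-1/4}(\log m)^{1/2}$. With probability at least $1-10/N$, a Haar-random $V$ has the following property. For every side information $\alpha$, there are $p\in[0,1]$ and channels $\mathcal D,\mathcal S$ such that*

$$\|\mathcal D\circ\mathcal T_\alpha-\mathcal L_p\|_\diamond\le c'\eta,\qquad\|\mathcal T_\alpha-\mathcal S\circ\mathcal L_p\|_\diamond\le c'\eta .$$

*The constant $c'$ depends only on $d$ and $\theta$.*

### B. Equivocation for blocks

For positive semidefinite operators, write $D(a\|b)=\operatorname{Tr}a(\log a-\log b)$. Define

$$\phi_\alpha(t):=-\sum_gD(\alpha_g\|b_g)\ge0,\qquad b_g:=\alpha_g+2^{-t}\sigma .$$

The derivative of $\ln$ at $b$ is the positive map $\mathcal J_b(x)=\int_0^\infty(b+s)^{-1}x(b+s)^{-1}ds$, and $\mathcal J_b(b)=I$. Hence,

$$-\phi_\alpha'(t)=\sum_g\operatorname{Tr}\alpha_g\mathcal J_{b_g}(2^{-t}\sigma)=1-\sum_g\operatorname{Tr}\alpha_g\mathcal J_{b_g}(\alpha_g)\in[0,1].\tag{5}$$

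The form $\operatorname{Tr}a\mathcal J_b(a)$ is the Bogoliubov-Kubo-Mori metric, which does not increase when a channel is applied to $a$ and $b$ [19]. Therefore, discarding part of $Z$ cannot decrease $-\phi_\alpha'(t)$.

Appendix C shows that $\phi_\alpha$ determines the equivocation of both receivers to leading order.

**Lemma 2.** *In the setting of Theorem 2, let $t_B=m(\log d-H(A|B)_\tau)$ and fix $\gamma>0$. For all large $m$, with probability at least $1-5N^{-3}$, every side information $\alpha$ satisfies*

$$|H(X|ZY_B)-\phi_\alpha(t_B)|\le\gamma m .$$

*The same statement holds with $E$ in place of $B$.*

## V. Detailed analysis of the private capacity

### A. Removal of the regularization

**Lemma 3.** *For any $\tau$ and $U$,*

$$C(\tau,U)\le\sup\Delta\le C_{\rm otp},\qquad\Delta:=I(M;Y_B|Z)-I(M;Y_E|Z).$$

*The supremum is over states of $MXZ$ that are classical on $MX$, with the outputs generated from $X$.*

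*Proof.* We use the telescoping argument of [20]. In (1), realize all outputs of both channels jointly, in a product state conditioned on $X^n$. Let $Z_i$ consist of Bob's outputs before position $i$ and Eve's outputs after it. The chain rule gives

$$I(M;Y_B^n)-I(M;Y_E^n)=\sum_{i=1}^n\big[I(M;Y_{B,i}|Z_i)-I(M;Y_{E,i}|Z_i)\big],$$

which proves the first inequality.

The marginal on $MZ$ and the transmitted system $A$ is the same for both receivers. Hence,

$$\Delta=I(M;B|AZ)-I(M;E|AZ).\tag{6}$$

This has the form (2) with $Q=M$ and $S=AZ$. ∎

We also use the continuity bound of [21]. If $\frac12\|\rho-\rho'\|_1\le\epsilon\le1$, then

$$|H(Q|S)_\rho-H(Q|S)_{\rho'}|\le2\epsilon\log\dim\mathcal H_Q+(1+\epsilon)h\Big(\frac{\epsilon}{1+\epsilon}\Big).\tag{7}$$

The right side does not involve the dimension of $S$.

### B. Proof of Theorem 1

*(i)* Replace $V$ by a nearby $V'$ in one position of (1). The joint state of $M$ and the other outputs does not change. Thus $H(Y_B^n)$ and $H(Y_B^n|M)$ change only through the conditional entropy of that one output, and the same holds for Eve. By (7), the change tends to zero as $V'\to V$, uniformly in $n$ and in the input. Replacing all positions in turn shows that $C_m$ is continuous; this is the argument of [22]. The unitary group is compact and connected, so the image of $C_m$ is a closed interval. The inclusion follows from (3).

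*(ii)* Let $V$ have the property in Theorem 4. The channel $\mathcal L_p$ multiplies mutual information by $p$. Applying data processing to $\mathcal D$ and to $\mathcal S$, and using (7), we obtain

$$\big|I(B;AFZ)_{\mathcal T_\alpha(\tau)}-p\,I(A;B)_\tau\big|\le\epsilon_m,\qquad\epsilon_m=O\big(m^{-1/4}(\log m)^{3/2}\big).\tag{8}$$

The same estimate, with the same $p$, holds for $E$ and for a reference system maximally entangled with $A$.

Now fix a state of $MXZ$. Let $p_1$ and $p_2$ belong to the side information in $Z$ and in $ZM$, respectively. By (6), with $AF$ as the transmitted system, and by (8),

$$\begin{aligned}\Delta&=\big[I(B;AFZM)-I(B;AFZ)\big]-\big[I(E;AFZM)-I(E;AFZ)\big]\\&\le(p_2-p_1)R_*+4\epsilon_m .\end{aligned}$$

Discarding $M$ cannot increase the mutual information with the maximally entangled reference, so $(p_1-p_2)\,2\log d\le2\epsilon_m$. Since $p_2-p_1\le1$ and $|R_*|\le2\log d$, we get $\Delta\le R_*^++6\epsilon_m$ for either sign of $R_*$. Lemma 3 completes the proof.

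*(iii)* Fix a channel $\mathcal N:A\to QS$ and an isometric extension $A\to QST$. By enlarging the systems, we may assume that $Q$ and $T$ consist of qubits and that $S$ consists of $\mathbb C^d$ and qubits. Let $j$ be the total number of these qubits. Choose a unitary $V_1$ on $A$ and the first $j$ qubits of $F$ that implements the isometry when those qubits are in $|0^j\rangle$.

Let $V_2$ permute the basis of $F$ so that the $2^{m-j}$ most probable strings are mapped to the strings beginning with $0^j$. Their total probability tends to one because $h(\theta)<1$. After $V=V_1V_2$, the state of $QSBE$ therefore converges to $\mathcal N(\tau)$.

In (1), use the following input independently in each position. It is an instance of the preprocessing in [7]. The variable $M$ is a uniform Weyl-Heisenberg label on $Q$. The label on $S$ is zero. The labels on $T$ and on the last $m-j$ qubits are uniform and independent of $M$, which depolarizes these systems completely. Then $I(M;Y_B)=\log\dim\mathcal H_Q-H(Q|SB)$, and similarly for Eve. Hence,

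$$C_m(V)\ge H(Q|SE)-H(Q|SB)\longrightarrow\big[I(Q;B|S)-I(Q;E|S)\big]_{\mathcal N(\tau)} .$$

Taking the supremum over $\mathcal N$ and using (3) proves (iii). ∎

### C. Proof of Theorem 2

Assume that the conclusion of Lemma 2 holds for both receivers, which has probability at least $1-10N^{-3}$. Fix a state of $MXZ$, and let $\phi_1$ and $\phi_2$ belong to $Z$ and $ZM$. By (5) and the monotonicity stated after it, $0\le\phi_2'-\phi_1'\le1$.

For either output $Y$, we have $I(M;Y|ZX)=0$, and so $I(M;Y|Z)=I(M;X|Z)-I(M;X|ZY)$. Consequently,

$$\begin{aligned}\Delta&=\big[H(X|ZY_E)-H(X|ZMY_E)\big]-\big[H(X|ZY_B)-H(X|ZMY_B)\big]\\&\le\int_{t_E}^{t_B}(\phi_2'-\phi_1')\,dt+4\gamma m\le mR_*^++4\gamma m,\end{aligned}$$

because $t_B-t_E=mR_*$. Since $\gamma$ is arbitrary, Lemma 3 and (3) prove the theorem. ∎

## VI. Conclusion and discussion

We have shown that the private capacity depends on how the encoding group is oriented relative to the preshared state, although the ordinary capacity does not. With many thermal ancillas, a suitable orientation of the Weyl-Heisenberg group performs almost as well as an unrestricted encoder. For a typical orientation, no preprocessing of any block length improves appreciably on the rate of [3].

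Our results do not compute the capacity for a prescribed pair of a state and a group, such as a Bell diagonal state with the standard orientation. We have also not determined whether Theorem 1(ii) holds for pure or completely mixed ancillas; the proof uses the broad spectrum of $\omega^{\otimes m}$. Larger groups are another open case. It would be interesting to know whether a randomly oriented Clifford group also has capacity close to $R_*^+$.

## Appendix A: Proof of Lemma 1

We use the following concentration inequality [23]. If a real function $f$ on the $N$-dimensional unitary group is $L$-Lipschitz for the Hilbert-Schmidt norm, then $\Pr[f\ge\mathbb Ef+t]\le e^{-Nt^2/(12L^2)}$ under the Haar measure.

Fix $u\ne0$ and a matrix $O\ne0$. The function $V\mapsto\operatorname{Tr}V^\dagger W_uVO$ is $2\|O\|_2$-Lipschitz. It has mean zero because $\operatorname{Tr}W_u=0$. Put $z=N|\operatorname{Tr}U_uO|^2/\|O\|_2^2$. Applying the inequality to the real and imaginary parts, with both signs, gives $\Pr[z>s]\le4e^{-s/96}$. Integration yields $\mathbb Ee^{z/192}\le5$.

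The ratio $\mathcal F(U_u)/\bar{\mathcal F}$ is a convex combination of such variables, so it obeys the same moment bound. By Markov's inequality and a union bound over $u$, the failure probability is at most $5N^2e^{-\kappa/192}=5N^{-3}$. ∎

## Appendix B: Proof of Theorem 4

We may assume that $m$ is large. Implicit constants depend only on $d$ and $\theta$. The symbol $\approx$ means equality up to $O(\eta)$, in trace norm for operators and in diamond norm for maps. Since $d$ is fixed, it suffices to compare maps on matrix units or on a maximally entangled state. We write $\{\sigma\le s\}$ for a spectral projection. Put $K=m^4$ and note that $\kappa=O(m)$.

We use the following consequence of the Powers-Størmer inequality [24]:

$$\operatorname{Tr}a+\operatorname{Tr}b-\|a-b\|_1\le2\|\sqrt a\sqrt b\|_1\qquad(a,b\ge0).\tag{B1}$$

**Conditions on $V$.** Let $\Pi_\ell$ project onto the strings of Hamming weight $\ell$ in $F$, and let $r_\ell=\binom m\ell$. Apply Lemma 1 to $d^2(m+1)+N^2\le2N^2$ individual matrices. With probability at least $1-10/N$, the following conditions hold for all $u\ne0$.

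- **(V1)** $|\operatorname{Tr}U_u(|\mu\rangle\langle\nu|\otimes\Pi_\ell)|^2\le\kappa r_\ell/N$ for all $\ell$ and all basis vectors $|\mu\rangle,|\nu\rangle$ of $A$.
- **(V2)** Every matrix entry of $U_u$ has squared modulus at most $\kappa/N$.

These conditions do not involve $\alpha$. We fix such a $V$ and an arbitrary $\alpha$, and write $\mathcal T=\mathcal T_\alpha$.

**Step 1: Splitting of the channel.** Take spectral decompositions

$$\alpha_g=\sum_ia_{g,i}|e_{g,i}\rangle\langle e_{g,i}|,\qquad\sigma=\sum_js_j|v_j\rangle\langle v_j|,$$

with $a_{g,i}>0$ and $0<s_1\le s_2\le\cdots$. Let $w_\ell=\theta^\ell(1-\theta)^{m-\ell}$. For $y=(g,i,k)$ with $k\in\{0,1\}^m$ of Hamming weight $|k|$, define

$$q_y=a_{g,i}w_{|k|},\qquad e_y=e_{g,i},\qquad J_y=U_g(I_A\otimes|k\rangle).$$

Each $J_y$ is an isometry, $\sum_yq_y=1$, and

$$\mathcal T(\rho)=\sum_yq_yJ_y\rho J_y^\dagger\otimes|e_y\rangle\langle e_y|,\qquad\sigma=\sum_yq_y|e_y\rangle\langle e_y|.\tag{B2}$$

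We introduce two truncations,

$$e_y^+=\{\sigma\le Nq_y/K\}\,e_y,\qquad\tilde e_y=\{\sigma<KNq_y\}\,e_y .$$

Replacing $e_y$ in (B2) by $e_y^+$ defines $\mathcal T_+$ and $\sigma_+$. Replacing it by $\tilde e_y$ defines $\tilde{\mathcal T}$ and $\tilde\sigma$. Set $p=\operatorname{Tr}\sigma_+\in[0,1]$. The map $\mathcal T_+$ is completely positive and multiplies traces by $p$.

The two truncations satisfy

$$\sum_yq_y\|\tilde e_y-e_y^+\|^2=\sum_{g,i,j}a_{g,i}|\langle v_j|e_{g,i}\rangle|^2\sum_{\ell:\ K^{-1}<Na_{g,i}w_\ell/s_j<K}w_\ell r_\ell .$$

Consecutive values of $w_\ell$ have a fixed ratio different from one, so the inner sum has $O(\log m)$ terms. Each binomial probability $w_\ell r_\ell$ is $O(m^{-1/2})$, and the outer weights sum to one. Hence, the left side is $O(\eta^2)$. The Cauchy-Schwarz inequality gives $\sum_yq_y\|\tilde e_y-e_y^+\|=O(\eta)$, and so

$$\tilde{\mathcal T}\approx\mathcal T_+,\qquad\tilde\sigma\approx\sigma_+ .\tag{B3}$$

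**Step 2: The remainder is almost independent of the input.** Fix $\mu,\nu$ and put $O_\ell=|\mu\rangle\langle\nu|\otimes\Pi_\ell$. Then

$$(\mathcal T-\tilde{\mathcal T})(|\mu\rangle\langle\nu|)=\sum_\ell w_\ell\sum_gU_gO_\ell U_g^\dagger\otimes\beta_{g,\ell},\tag{B4}$$

where $\beta_{g,\ell}=\alpha_g-\sum_ia_{g,i}|\tilde e_{(g,i,k)}\rangle\langle\tilde e_{(g,i,k)}|$ for any $k$ of weight $\ell$.

Fix $\ell$ and let $\lambda=1/(KNw_\ell)$. The component of $e_{g,i}$ along $v_j$ survives the truncation exactly when $a_{g,i}>\lambda s_j$. For $j\le j'$, this gives

$$\langle v_j|\beta_{g,\ell}|v_{j'}\rangle=\langle v_j|\alpha_g\{\alpha_g\le\lambda s_{j'}\}|v_{j'}\rangle .$$

Write $\beta_{g,\ell}=x_g+x_g^\dagger$, where $x_g$ is the upper triangular part with the diagonal halved. Its columns satisfy

$$\|x_gv_{j'}\|^2\le\langle v_{j'}|\alpha_g^2\{\alpha_g\le\lambda s_{j'}\}|v_{j'}\rangle\le\lambda s_{j'}\langle v_{j'}|\alpha_g|v_{j'}\rangle .$$

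Therefore,

$$\sum_g\|x_g\sigma^{-1/2}\|_2^2\le\lambda.\tag{B5}$$

Expand $O_\ell=N^{-1}\sum_uc_uU_u$, where $c_u=\overline{\operatorname{Tr}U_uO_\ell^\dagger}$. In (B4), the terms with $u=0$ sum to $\delta_{\mu,\nu}(I/N)\otimes(\sigma-\tilde\sigma)$. By (4), the other terms that contain $x_g$ equal $w_\ell\,\Xi_\ell$, where

$$\Xi_\ell=\frac1N\sum_{u\ne0}c_uU_u\otimes\sum_g\chi_u(g)x_g .$$

We apply Hölder's inequality with $\|I\otimes\sigma^{1/2}\|_2^2=N$, then the orthogonality in (4), and finally (V1), Parseval's identity on $G$, and (B5):

$$\|\Xi_\ell\|_1^2\le N\|\Xi_\ell(I\otimes\sigma^{-1/2})\|_2^2=\sum_{u\ne0}|c_u|^2\Big\|\sum_g\chi_u(g)x_g\sigma^{-1/2}\Big\|_2^2\le\frac{\kappa r_\ell}{N}\,N^2\lambda=\frac{\kappa r_\ell}{Kw_\ell}.$$

The terms that contain $x_g^\dagger$ form the adjoint of the same expression with $\mu$ and $\nu$ exchanged. Thus the total contribution of $u\ne0$ has trace norm at most

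$$2\sum_\ell\sqrt{\kappa w_\ell r_\ell/K}\le2\sqrt{\kappa(m+1)/K}=O(1/m).$$

Together with (B3), this proves

$$\mathcal T\approx\mathcal T_++\xi_0\operatorname{Tr}(\cdot),\qquad\xi_0:=(I/N)\otimes(\sigma-\sigma_+).\tag{B6}$$

**Step 3: The map $\mathcal T_+$ is almost reversible.** Choose a total order of the indices in which $q_y$ is nondecreasing. For $y\preceq y'$, the truncating projections are nested, so $\langle e_{y'}^+|e_y^+\rangle=\langle e_{y'}|e_y^+\rangle$. By (B2) and the definition of $e_y^+$,

$$\sum_{y\preceq y'}q_{y'}|\langle e_{y'}^+|e_y^+\rangle|^2\le\sum_y\langle e_y^+|\sigma|e_y^+\rangle\le\frac NK.\tag{B7}$$

The Kraus operators of $\mathcal T_+$ are $L_y=\sqrt{q_y}\,J_y\otimes|e_y^+\rangle$. With a reference $A'$ of dimension $d$, consider

$$|\psi\rangle=\sum_yL_y|\Phi\rangle_{AA'}|y\rangle,\qquad|\psi'\rangle=\sum_yL_y|\Phi\rangle_{AA'}|y\rangle|g(y)\rangle,$$

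where $g(y)$ is the first entry of $y$. Both vectors have squared norm $p$.

Their marginals on $A'$ and the register $|y\rangle$ differ by $\Theta+\Theta^\dagger$. Here the $(y,y')$ block of $\Theta$ is $d^{-1}(L_{y'}^\dagger L_y)^T$ if $y\prec y'$ and $g(y)\neq g(y')$, and is zero otherwise. For these blocks, $J_{y'}^\dagger J_y$ is, up to a phase, a $d\times d$ submatrix of some $U_u$ with $u\ne0$. Hence, (V2) gives $\|J_{y'}^\dagger J_y\|_2^2\le d^2\kappa/N$. With $\hat q=I_{A'}\otimes\sum_yq_y|y\rangle\langle y|$, Hölder's inequality and (B7) yield

$$\|\Theta\|_1^2\le d\,\|\hat q^{-1/2}\Theta\|_2^2\le\frac{d\kappa}{N}\sum_{y\prec y'}q_{y'}|\langle e_{y'}^+|e_y^+\rangle|^2\le\frac{d\kappa}{K}.$$

By Uhlmann's theorem and (B1), an isometry acting on $AFZ$ maps $\psi$ to within distance $(2\|\Theta\|_1)^{1/2}=O(m^{-3/4})$ of $\psi'$. From $\psi'$, the receiver obtains $p\Phi_{AA'}$ by reading $g$, applying $U_g^\dagger$, and keeping $A$. Composing these operations gives a channel $\mathcal R$ with

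$$\mathcal R\circ\mathcal T_+\approx p\,\mathrm{id}.\tag{B8}$$

**Step 4: The two parts can be distinguished.** Split the following double sum according to the order and apply (B7) to each half:

$$\sum_y\langle e_y^+|\sigma_+|e_y^+\rangle=\sum_{y,y'}q_{y'}|\langle e_{y'}^+|e_y^+\rangle|^2\le\frac{2N}K .$$

Let $\Omega=(I/N)\otimes(\sigma+\sigma_+)$. The row operator $L=(L_y)_y$ satisfies $LL^\dagger=\mathcal T_+(I)$. By the triangle and Cauchy-Schwarz inequalities,

$$\big\|\sqrt\Omega\sqrt{\mathcal T_+(I)}\big\|_1=\|\sqrt\Omega L\|_1\le d\sum_y\sqrt{\frac{q_y\langle e_y^+|\sigma+\sigma_+|e_y^+\rangle}{N}}\le d\sqrt{\frac3K}.$$

Let $P=\{\mathcal T_+(I)-\Omega>0\}$ and $P^\perp=I-P$. Then (B1) gives

$$\operatorname{Tr}P^\perp\mathcal T_+(I)+\operatorname{Tr}P\Omega=O(m^{-2}).$$

For $a\ge0$ and any projection $P'$, we have $\|P'a\|_1^2\le\operatorname{Tr}(P'a)\operatorname{Tr}a$. It follows that

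$$\mathcal T_+\approx P\,\mathcal T_+(\cdot)P,\qquad\xi_0\approx P^\perp\xi_0P^\perp.\tag{B9}$$

By (B6) and (B9), $\xi_0\approx P^\perp\mathcal T(I/d)P^\perp\ge0$. Since $\operatorname{Tr}\xi_0=1-p$, there is a state $\xi$ with $\xi_0\approx(1-p)\xi$.

Define $\mathcal S$ to apply the channel $\mathcal T_+/p$ when there is no erasure, and to output $\xi$ otherwise. If $p=0$, any channel can replace $\mathcal T_+/p$. Then (B6) gives $\mathcal S\circ\mathcal L_p\approx\mathcal T$.

Finally, define $\mathcal D(\rho)=\mathcal R(P\rho P)\oplus\operatorname{Tr}P^\perp\rho$. Then (B6), (B8), and (B9) give $\mathcal D\circ\mathcal T\approx\mathcal L_p$. ∎

## Appendix C: Proof of Lemma 2

Put $\rho=\tau_{AB}^{\otimes m}$ and $\bar\rho=(I/N)\otimes\tau_B^{\otimes m}$, so that $D(\rho\|\bar\rho)=t_B$. Fix $0<\delta<1$. We use the asymptotic equipartition properties of the hypothesis testing and max-relative entropies [25]. For all large $m$, they provide an operator $0\le\Lambda\le I$ and a state $\rho'$ with

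$$\operatorname{Tr}\Lambda\rho\ge1-\delta,\qquad\operatorname{Tr}\Lambda\bar\rho\le2^{-t_B+\delta m},\qquad\tfrac12\|\rho'-\rho\|_1\le\delta,\qquad\rho'\le2^{t_B+\delta m}\bar\rho .$$

We write $\rho_g,\rho_g',\Lambda_g$ for their conjugates by $U_g$. Recall that $D(a\|b)$ is nonincreasing in $b$, because the logarithm is operator monotone.

**Lower bound.** Let $t=t_B+\delta m$. Since $\bar\rho$ is invariant, the state

$$\Sigma'=\tfrac12\Big(\sum_g\alpha_g\otimes\rho_g'+\sigma\otimes\bar\rho\Big)$$

satisfies $\Sigma'\ge\frac12(\alpha_g+2^{-t}\sigma)\otimes\rho_g'$ for each $g$. If the outputs are $\rho_g'$, the variational formula for conditional entropy bounds the equivocation below by

$$-\sum_gD(\alpha_g\otimes\rho_g'\|\Sigma')\ge\phi_\alpha(t)-1 .$$

Returning to the outputs $\rho_g$ by (7), we obtain

$$H(X|ZY_B)\ge\phi_\alpha(t_B+\delta m)-2\delta\log|G|-3.\tag{C1}$$

**Upper bound.** Apply Lemma 1 to $\mathcal F(U)=\|\sqrt\Lambda(U\otimes I)\sqrt\rho\|_2^2$, for which $\bar{\mathcal F}=\operatorname{Tr}\Lambda\bar\rho$. With probability at least $1-5N^{-3}$,

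$$\operatorname{Tr}\Lambda_g\rho_{g'}\le2^{-t'}\quad\text{for all }g\ne g',\qquad t':=t_B-\delta m-\log\kappa .$$

This event does not depend on $\alpha$. With $\Sigma=\sum_g\alpha_g\otimes\rho_g$, we have

$$H(X|ZY_B)=-\sum_gD(\alpha_g\otimes\rho_g\|\Sigma).$$

In the $g$th term, apply the measurement $\{\Lambda_g,I-\Lambda_g\}$ to $Y_B$, and put $s=\operatorname{Tr}\Lambda\rho$. The first argument becomes $s\alpha_g\oplus(1-s)\alpha_g$. The second becomes an operator bounded by $(\alpha_g+2^{-t'}\sigma)\oplus\sigma$. Data processing therefore gives

$$H(X|ZY_B)\le s\phi_\alpha(t')+(1-s)H(X|Z)+h(s)\le\phi_\alpha(t')+\delta\log|G|+1.\tag{C2}$$

By (5), $\phi_\alpha$ is 1-Lipschitz. Also, $\log|G|=2m\log d$ and $\log\kappa=O(\log m)$. For sufficiently small $\delta$, (C1) and (C2) prove the lemma. The proof for Eve is identical. ∎
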